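\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coll}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Minimax estimation and variable selection for group-wise multiple-index models: the curse of dimensionality saturates}
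\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the group-wise central mean subspace when the link is an arbitrary $s$-smooth function of all the indices and the predictor distribution is unknown. Given an unrestricted latent variable, the predictor groups are assumed to be independent or, more generally, to follow a graphical model. Their density need not be continuous. With one index in each of $g$ conditionally independent groups, root-$n$ estimation is possible if and only if $g\le 4s-1$. The rate then deteriorates, but only until $g=4s+2$: for every larger number of groups it is $n^{-2s/(4s+1)}$. The upper and lower bounds match up to constants, and the same rate is the threshold for variable selection. If the group structure is removed from either the indices or the design, the exponent tends to zero as the number of indices grows. If the conditional densities have two bounded derivatives, root-$n$ estimation is possible for any number of groups with at most three indices each.
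\end{abstract}

\section{Introduction}

Let $Y$ be a scalar response and let $\V=(\V_1^\top,\ldots,\V_g^\top)^\top\in\R^p$ be a predictor vector made up of $g$ known groups $\V_l\in\R^{p_l}$. Sufficient dimension reduction (Li \cite{Li91}, Cook and Li \cite{CL02}) looks for a few linear combinations of $\V$ that determine $E(Y|\V)$. In the group-wise version of Li, Li and Zhu \cite{LLZ10}, each combination uses one group only:
\begin{equation}\label{model}
E(Y|\V)=G(\B_1^{*\top}\V_1,\ldots,\B_g^{*\top}\V_g),\qquad \B_l^*\in\R^{p_l\times d_l}.
\end{equation}
The link $G$ is an unknown function of $d=d_1+\cdots+d_g$ indices. The targets are the column spaces of the $\B_l^*$ and their nonzero rows, which identify the relevant predictors.

What is known about estimating the indices depends strongly on $d$. Inverse regression is root-$n$ consistent for every $d$, but needs linearity and coverage conditions. Minimum average variance estimation (MAVE; Xia \textit{et al.} \cite{XTLZ02}, Xia \cite{Xia08}) and the structure adaptive method (Hristache \textit{et al.} \cite{HJPS01}) avoid these conditions and are root-$n$ consistent for $d\le3$. Dalalyan, Juditsky and Spokoiny \cite{DJS08} reach $d\le4$ up to logarithmic factors. Higher order smoothing allows larger $d$, but asks for smoothness that grows with $d$. Yuan \textit{et al.} \cite{YXKH} obtain the root-$n$ rate for every $d$ when the predictor density is known.

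Group information is meant to relieve this difficulty. Wang, Xu and Zhu \cite{WXZ15} combined group-wise MAVE with a shrinkage penalty, and argued that grouping eases the curse of dimensionality because there are fewer parameters to estimate. They proved selection consistency and root-$n$ consistency for a link with four derivatives, assuming $d\le 3$ and a root-$n$ consistent initial estimator. Every relevant group contributes at least one index, so their theorem covers at most three such groups. One can go further by making $G$ additive (Wang \textit{et al.} \cite{WZLZ15}), which excludes interactions between groups. We ask how well the indices can be estimated when there are many groups and $G$ is unrestricted apart from its smoothness.

The answer must involve the dependence among the groups. We assume that they are independent, or follow a graphical model, given a latent variable of any kind. Such structure is known to help in density estimation, where the results use smoothness of the densities (Vandermeulen and Ledent \cite{VL22}, Chhor, Klopp and Tsybakov \cite{CKT24}, Vandermeulen, Tai and Aragam \cite{VTA24}). Our main theorem uses no smoothness of the design and no bound on the number of latent classes. For other functionals, with no such structure in the design, the rates found by Robins \textit{et al.} \cite{R08,R09} and by Aronow and Lopatto \cite{AL26} have exponents that tend to zero with the dimension.

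As an illustration, take $g$ conditionally independent groups, one index per group, and a link with four derivatives. We show that the minimax error is of exact order $n^{-\rho}$, with
\[
\begin{array}{c|cccc}
g & 2,\ldots,15 & 16 & 17 & 18\text{ or more}\\ \hline
\rho & 1/2 & 23/47 & 47/98 & 8/17
\end{array}
\]
For $g=100$ the exponent is still above $0.47$. With an arbitrary bounded design density it is at most $0.08$.

The paper makes two main contributions.
\begin{enumerate}
\item We find the minimax rate for estimation and the corresponding threshold for variable selection. The rate has three regimes, and in the last it does not depend on the number of groups. Structure in the indices and structure in the design are both needed for this. Group information therefore changes the exponent of convergence, which a count of parameters would not suggest.
\item We show that modest smoothness of the conditional densities gives the root-$n$ rate for any number of groups. With two derivatives and conditionally independent groups, the restriction $\sum_l d_l\le3$ becomes $\max_l d_l\le3$. No initial estimator is required.
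\end{enumerate}

Several of our tools are borrowed. Windows adapted to the current subspace come from \cite{HJPS01}. Second order bias corrections, and lower bounds that perturb the design and the regression together, come from \cite{R08,R09}. Calibration against a class of test functions is used by Hirshberg and Wager \cite{HW21}, Gu \textit{et al.} \cite{GYCF26} and Gu \cite{Gu26}; our treatment of large $d$ is close to the cross-sample calibration in \cite{Gu26}. Lemma~\ref{lem:rad} extends a bound for matrices of Srebro and Shraibman \cite{SS05}. The new steps are a construction of weights that balance a discontinuous design at all resolutions at once, and a lower bound that applies Lindeberg's replacement idea to a sum of many random product functions.

Section~\ref{sec:meth} describes the model and the estimator and states the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses limitations. The regularity conditions and the proofs are in the Appendix.

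\section{Methodology}\label{sec:meth}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pm_\B$ for the orthogonal projection onto $\spn(\B)$, and $\bigoplus_l\B_l$ for a block diagonal matrix. The loss is $\dist(\B,\B')=\|\Pm_\B-\Pm_{\B'}\|$, and $\cI(\B)$ is the set of nonzero rows of $\B$. The H\"older norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. On $Q=[0,1)^d$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to Lebesgue measure. The dimensions $1\le d_l\le p_l$ are fixed and known, and $d<p$.

\subsection{A short review and the design class}

Put $\B^*=\bigoplus_l\B_l^*$, with orthonormal columns, and $m_*(v)=G(\B^{*\top}v)$. The group-wise central mean subspace of \cite{LLZ10} is $\spn(\B^*)$. The $l$th block of the gradient $\nabla m_*(v)$ always lies in $\spn(\B_l^*)$. When no index is redundant, these blocks span it as $v$ varies.

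Let $\cC$ be a known collection of subsets of $\{1,\ldots,g\}$ whose union is $\{1,\ldots,g\}$. For $S\in\cC$, write $v_S=(v_l)_{l\in S}$.

\begin{defi}\label{def:design}
A function $f$ of $g$ groups of variables is \emph{$\cC$-structured with constant $L$} if
\begin{equation}\label{struct}
f(v)=L\int\prod_{S\in\cC}\psi_S(v_S,h)\,\mu(dh)
\end{equation}
for a probability measure $\mu$ on some measurable space and measurable functions $\psi_S$ with values in $[0,1]$. The \emph{local dimension} is
\[
\kappa=\max_{S\in\cC}\sum_{l\in S}d_l .
\]
\end{defi}

Groups that are independent given a latent variable, with bounded conditional densities, correspond to $\cC=\{\{1\},\ldots,\{g\}\}$ and $\kappa=\max_ld_l$. Note that $\kappa$ counts indices and not predictors. Neither $\mu$ nor the $\psi_S$ are known.

Let $\bar d$ be the point of the interval $[4s-\kappa,\,4s+2\kappa]$ nearest to $d$, and define
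\begin{equation}\label{rho}
\rho=\frac{8s-2\kappa+\bar d}{8s-2\kappa+4\bar d},\qquad
\beta=\frac{3}{4s-\kappa+2\bar d}.
\end{equation}

\subsection{Calibrated group-wise gradient estimation}\label{sec:est}

We estimate gradients by differences of integrals of $m_*$. The main task is to estimate one such integral under an unknown design.

Split $u\in Q$ into groups of sizes $d_1,\ldots,d_g$. Let $\cF$ be the set of probability densities on $Q$ that are at least $L^{-2}$ and are $\cC$-structured with constant $L^2$. Suppose that we have $n$ independent copies of $(U,Y)$, where $U$ has an unknown density $f\in\cF$. We want $\int_Qm$, where $m(u)=E(Y|U=u)$. If $n<7$, the estimate is zero. Otherwise take seven disjoint subsamples of size $\lfloor n/7\rfloor$, with empirical measures $\Pn_1,\ldots,\Pn_7$.

Let $\cV_j$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $\cV_j$, and $\Pi_j^+$ the corresponding projection for degree $2\ell$. Put
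\[
J=\lfloor\beta\log_2n\rfloor,\qquad J'=\Bigl\lceil\frac{\log_2n}{2s}\Bigr\rceil,\qquad
\delta_j=(2^{j\kappa}/n)^{1/4}.
\]
Let $\bar\delta_j=(j-J+1)\delta_j$ for $J\le j<J'$, and $\bar\delta_{J'}=\delta_{J'}$. For a bounded function $\omega$ and a signed measure $\nu$, define
\[
|\nu|_{\omega,j}=\sup_{f'\in\cF}\Bigl|\int\omega\,\Pi_j^+(\omega f')\,d\nu\Bigr|.
\]
We identify a density with its measure. An \emph{$\omega$-fit} to $\Pn_i$ is an element $f'\in\cF$ that minimizes, to within $1$,
\begin{equation}\label{fit}
\sum_{j=J}^{J'}\bar\delta_j^{-2}\,|f'-\Pn_i|_{\omega,j}.
\end{equation}
These expressions are $L^1$-continuous in $f'$, so a countable dense subset of $\cF$ provides a measurable choice.

\medskip\noindent\emph{Weights.} Let $\hat f_0$ be a $1$-fit to $\Pn_1$. Define $\hat\Gamma_jk=\Pi_j(\hat f_0k)$ for $k\in\cV_j$, and $T_j=\hat\Gamma_j^{-1}\Pi_j$. Set
\begin{equation}\label{weights}
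\omega_1=T_{J'}1,\qquad
\omega_2=\omega_1+T_{J'}(1-\omega_1\hat f_1),\qquad
\omega_3=\omega_2+T_{J}(1-\omega_2\hat f_2),
\end{equation}
where $\hat f_i$ is an $\omega_i$-fit to $\Pn_{i+1}$ for $i=1,2$.

\medskip\noindent\emph{Preliminary regression.} If $d>\bar d$, let $\tilde m=0$. Otherwise let $J_0=\lfloor\log_2n/(2s+\bar d)\rfloor$. On each dyadic cube $\Lambda$ of side $2^{-J_0}$, let $\phi$ be a basis of the polynomials of degree at most $\ell$, orthonormal for the uniform law on $\Lambda$. Let $\tilde H$ be the matrix $|\Lambda|^{-1}\Pn_4(1_\Lambda\phi\phi^\top)$ with its eigenvalues truncated to $[L^{-2},L^2]$. The coefficient vector of $\tilde m$ on $\Lambda$ is the projection of $\tilde H^{-1}|\Lambda|^{-1}\Pn_4(1_\Lambda\phi Y)$ onto the ball of radius $L$.

\medskip\noindent\emph{Correction.} Define $\hat a,\hat b\in\cV_J$ by
\[
\langle\hat a,k\rangle=\Pn_6\{(Y-\tilde m)\,\hat\Gamma_J^{-1}k\},\qquad
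\langle\hat b,k\rangle=\int_Qk-\Pn_7(\omega_3k),\qquad k\in\cV_J .
\]
If $d\le\bar d$, let $\tilde a=\hat a$. If $d>\bar d$, let $\tilde a$ minimize $|\hat a-a'|_*$ over $a'\in\cV_J$ with $\|a'\|_2\le L^5$, where
$|x|_*=\sup_{f'\in\cF}|\langle x,\Pi_J(1-\omega_3f')\rangle|$. The estimate of the integral is
\begin{equation}\label{Psi}
\hat\Psi=\int_Q\tilde m+\Pn_5\{\omega_3(Y-\tilde m)\}+\langle\tilde a,\hat b\rangle .
\end{equation}

We return to model \eqref{model}. Fix a sufficiently fine net $v_1,\ldots,v_{k_0}$ of the ball $\{\|v\|\le1/2\}$, and then a sufficiently small $\tau\le1/(4\sqrt p)$. Neither depends on $n$. Given $\B=\bigoplus_l\B_l$ with orthonormal columns, choose $\A=\bigoplus_l\A_l$ so that $(\B,\A)$ is orthogonal, and call its columns $o_1,\ldots,o_p$. Let $\hat\Psi(v)$ be \eqref{Psi} computed from the observations that fall in the box
\begin{equation}\label{box}
\{v+\tau\B u+\tau^2\A z:\ u\in Q,\ z\in[0,1)^{p-d}\},
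\end{equation}
with $U=\B^\top(\V-v)/\tau$. Put
\begin{equation}\label{grad}
\hat\nabla_i=\tau^{-1}\sum_{k=1}^p\{\hat\Psi(v_i+\tau o_k)-\hat\Psi(v_i)\}\,o_k ,
\end{equation}
and let $\hat\M_l$ consist of the rows of $(\hat\nabla_1,\ldots,\hat\nabla_{k_0})$ that belong to group $l$. The \emph{update} of $\B$ replaces each $\B_l$ by the $d_l$ leading left singular vectors of $\hat\M_l$.

\begin{defi}
Start from any block diagonal $\B$ with orthonormal columns. Perform $R=\lfloor\frac12\log_2n\rfloor$ updates, using a new subsample of size $\lfloor 2^{k-R-1}n\rfloor$ for the $k$th. The result $\hat\B$ is the \emph{calibrated group-wise gradient estimator}. Its shrinkage version $\hat\B^\lambda$ sets to zero every row of norm at most $\lambda$.
\end{defi}

\subsection{Asymptotic theory}

Let $\cP$ be the set of laws of $(\V,Y)$ that satisfy conditions (A1)--(A3) of the Appendix. They say that $G$ is $s$-smooth and $Y$ has a bounded conditional second moment, that no index is redundant, and that the predictor density is $\cC$-structured and bounded below on the unit ball. Nothing is assumed about the design outside that ball. We always take the constant $L$ of these conditions to be larger than a number depending on $p$ and $s$.

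\begin{theo}\label{th:main}
Suppose that $s>1$ and $s\ge\kappa$. The exponent in \eqref{rho} is
\[
\rho=\begin{cases}
1/2, & d\le4s-\kappa,\\[2pt]
\dfrac{8s-2\kappa+d}{8s-2\kappa+4d}, & 4s-\kappa\le d\le4s+2\kappa,\\[8pt]
\dfrac{2s}{4s+\kappa}, & d\ge4s+2\kappa,
\end{cases}
\]
and there are constants $c,C>0$ such that, for all large $n$:
\begin{enumerate}
\item[(1)] $\sup_{\cP}E\dist(\hat\B,\B^*)\le Cn^{-\rho}$;
\item[(2)] if two disjoint members of $\cC$ attain the maximum that defines $\kappa$, then every estimator $\check\B$ satisfies $\sup_{\cP}E\dist(\check\B,\B^*)\ge cn^{-\rho}$.
\end{enumerate}
\end{theo}

In the leading case, the side conditions involving $\kappa$ hold automatically.

\begin{coll}
Let $s>1$, $g\ge2$, $d_1=\cdots=d_g=1$ and $\cC=\{\{1\},\ldots,\{g\}\}$. The minimax risk is of order $n^{-1/2}$ if and only if $g\le4s-1$. It is of order $n^{-2s/(4s+1)}$ for every $g\ge4s+2$.
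\end{coll}

The same rate governs variable selection. Let $\cP(x)$ consist of the laws in $\cP$ for which every nonzero row of $\B^*$ has norm at least $x$.

\begin{theo}\label{th:sel}
Suppose that $s>1$ and $s\ge\kappa$.
\begin{enumerate}
\item[(1)] If $n^\rho\lambda_n\to\infty$, then uniformly over $\cP(2\lambda_n)$ we have $P\{\cI(\hat\B^{\lambda_n})=\cI(\B^*)\}\to1$ and $\hat\B^{\lambda_n}=\B^*\mathbf{O}+O_P(n^{-\rho})$, for a random block diagonal orthogonal matrix $\mathbf{O}$.
\item[(2)] Under the condition of Theorem~\ref{th:main}(2), there is $c>0$ such that, for all large $n$, every selector $\check\cI$ satisfies $\sup_{\cP(cn^{-\rho})}P\{\check\cI\ne\cI(\B^*)\}\ge1/4$.
\end{enumerate}
\end{theo}

Smoothness of the functions $\psi_S$ removes the loss in rate altogether. Condition (A4) asks for more than $\kappa/2$ derivatives, however large $d$ is.

\begin{theo}\label{th:smooth}
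Suppose that $s>1$, and add (A4) to the definition of $\cP$. With the tuning described after (A4), Theorem~\ref{th:main}(1) and Theorem~\ref{th:sel}(1) hold with $\rho=1/2$ for every $g$ and $d$. The condition $s\ge\kappa$ is not needed.
\end{theo}

Finally, neither kind of group structure is sufficient without the other.

\begin{theo}\label{th:both}
Suppose that $s>1$ and $d>4s$. In each of the following models the minimax risk is at least $cn^{-2s/d}$ for all large $n$.
\begin{enumerate}
\item[(1)] Conditions (A1) and (A2) hold, and the predictor density is only assumed to lie in $[L^{-1},L]$ on the unit ball.
\item[(2)] Condition (A3) holds, the groups are independent and $p_1>d$, but $\B^*$ need not be block diagonal; that is, (A1) and (A2) are imposed with a single block.
\end{enumerate}
\end{theo}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The three regimes have a simple informal explanation. At resolution $2^{-j}$ the design can be learned with $L^2$ error $\delta_j$, which does not involve $d$. The finer part of the link then causes a bias $2^{-js}\delta_j$. The bias from the coarser part can be removed by a bilinear statistic at cost $2^{jd/2}/n$, or by calibration at cost $\delta_j^2$. Accordingly,
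\[
n^{-\rho}\asymp n^{-1/2}+\min_j\bigl[2^{-js}\delta_j+\min\{2^{jd/2}/n,\ \delta_j^2\}\bigr].
\]
\item The lower bounds use a binary response, for which the central mean subspace and the central subspace coincide. They therefore apply to the group-wise central subspace too.
\end{enumerate}

\section{Examples}\label{sec:ex}

In each example we assume that the predictor density is bounded below on the unit ball.

\begin{exmp}
Let $\V_l=\mathbf{H}_l+\mathbf{E}_l$. The vector $\mathbf{H}$ has an arbitrary distribution, and $\mathbf{E}_1,\ldots,\mathbf{E}_g$ are independent of one another and of $\mathbf{H}$, with unknown bounded densities. Thus each group has some variation of its own, and the shared variation is unrestricted. Every nonsingular normal distribution has this form. Here $\kappa=\max_ld_l$, and for $s>1$ with $s\geq\kappa$ the error is $O(n^{-2s/(4s+\kappa)})$ for every $g$. The same holds for mixtures of product distributions, nonlinear factor models and hidden Markov models with bounded conditional densities.
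\end{exmp}

\begin{exmp}
Suppose that the $\psi_S$ have two bounded derivatives. Then Theorem~\ref{th:smooth} gives the root-$n$ rate whenever $\kappa\le3$. If $\cC$ consists of the single set $\{1,\ldots,g\}$, no structure is imposed and this is the range $d\le3$ of \cite{WXZ15}. For conditionally independent groups it allows three indices in every group.
\end{exmp}

\begin{exmp}
Let $g\ge4$, $d_l=1$ for all $l$, and $s\ge2$. Let $\cC$ contain all pairs, so that the groups follow a pairwise Markov random field given the latent variable. The graph need not be known. Then $\kappa=2$. The root-$n$ rate is attainable exactly when $g\le4s-2$, and the minimax rate is $n^{-s/(2s+1)}$ for all $g\ge4s+4$.
\end{exmp}

\section{Discussion}\label{sec:disc}

Our results concern exponents at fixed $p$ and $g$; the constants may grow quickly with both. The estimator uses $s$, $L$, $\cC$ and the $d_l$, and we do not claim that \eqref{fit} can be minimized in polynomial time. We also do not obtain a limiting distribution, so the problem of standard errors raised in \cite{WXZ15} is not settled here.

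The lower bound uses a number of latent classes that grows with $n$. Faster rates may be possible with a fixed number of classes, or for particular graphical models with no latent variable. We have not determined the exact rate when $s<\kappa$, or when the condition of Theorem~\ref{th:main}(2) fails.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

The regularity conditions are as follows.
\begin{enumerate}
\item[(A1)] Model \eqref{model} holds with $\B_l^{*\top}\B_l^*=\I_{d_l}$ and $\|G\|_{C^s(\R^d)}\le L$, and $E(Y^2|\V)\le L^2$.
\item[(A2)] For each $l$, the smallest eigenvalue of $\int_{\|v\|\le1/2}\nabla_lG(\B^{*\top}v)\nabla_lG(\B^{*\top}v)^\top dv$ is at least $L^{-1}$. Here $\nabla_l$ is the gradient in the $l$th group of indices.
\item[(A3)] On $\{\|v\|\le1\}$, the law of $\V$ has a density that is at least $L^{-1}$ and is $\cC$-structured with constant $L$.
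\item[(A4)] (For Theorem~\ref{th:smooth} only.) For some fixed $s_0>\kappa/2$, the functions in \eqref{struct} satisfy $\|\psi_S(\cdot,h)\|_{C^{s_0}}\le L$ for all $S$ and $h$.
\end{enumerate}
Under (A4) the estimator is tuned in two ways. In the definition of $\cF$ we require $\|\psi_S(\cdot,h)\|_{C^{s_0}}\le L'$, for a sufficiently large $L'=L'(L,p,s_0)$. In the definitions of $\bar d$, $\rho$, $\beta$ and $\delta_j$ we replace $\kappa$ by $0$. This gives $\rho=1/2$ and $\delta_j=n^{-1/4}$.

Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, depend only on the dimensions, $\cC$, $s$, $s_0$ and $L$. In particular they do not depend on $\tau$; constants that do are written $C_\tau$.

The structure of the design enters the upper bound through the following lemma. Let $[u]_j$ be the lower corner of the dyadic cube of side $2^{-j}$ that contains $u$.

\begin{lemm}\label{lem:rad}
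Let $(W_i,U_i)$, $i\le n$, be i.i.d., with $U_i\in Q$ and $EW_i^2\lesssim1$, and let $\Pn$ be their empirical measure. Let $K$ be measurable with $|K|\lesssim1$, and put
$(\mathcal{K}f')(u)=\int_QK(u,w)f'([u]_j+2^{-j}w)\,dw$. Then
\[
E\sup_{f'\in\cF}\bigl|(\Pn-E)\{W\,(\mathcal{K}f')(U)\}\bigr|\lesssim\delta_j^2 .
\]
\end{lemm}

\begin{proof}
Let $\sigma_i$ be independent random signs. By symmetrization, and because the members of $\cF$ are mixtures of products, the left side is at most
\[
\frac{2L^2}{n}\int_QE\sup_{(\psi_S)}\Bigl|\sum_{i=1}^n\sigma_ix_i\prod_{S\in\cC}\psi_S(u_{i,S})\Bigr|\,dw,
\]
where $x_i=W_iK(U_i,w)$ and $u_i=[U_i]_j+2^{-j}w$. Fix $w$ and the data. The $u_i$ lie on a lattice, so each $\psi_S$ is evaluated at no more than $2^{j\kappa}$ points. The sum is affine in each of these values, so its absolute value is maximized when they all lie in $\{0,1\}$. This leaves at most $2^{|\cC|2^{j\kappa}}$ products. The maximal inequality for sub-Gaussian variables bounds the expectation over $\sigma$ by $C2^{j\kappa/2}\|x\|$.

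Under (A4), the products have supremum norm $\varepsilon$-entropy at most $C\varepsilon^{-\kappa/s_0}$ \cite[Theorem~2.7.1]{VW96}. Since $\kappa/s_0<2$, Dudley's entropy integral converges and gives the bound $C\|x\|$ instead. In both cases $E\|x\|\lesssim\sqrt n$ completes the proof.
\end{proof}

In the next two lemmas and their proofs, $\kappa$ is to be read as $0$ under (A4). So $s\ge\kappa$ in both cases. We have $1/(4s+\kappa)\le\beta\le1/(4s-\kappa)<1/(2s)$, and hence $J<J'$. Also $\beta\ge1/(2s+\bar d)$, so $J_0\le J$. Substitution in \eqref{rho} gives $\rho\le1/2$ and
\begin{equation}\label{arith}
2^{-Js}\delta_J\asymp 2^{J\bar d/2}/n\asymp n^{-\rho},\qquad
2^{-J's}\le n^{-1/2},\qquad \delta_{J'}^2\lesssim n^{-1/4}\le\delta_J .
\end{equation}
Put $\zeta=n^{-s/(2s+\bar d)}$ if $d\le\bar d$, and $\zeta=1$ otherwise. Then
\begin{equation}\label{arith2}
\zeta\delta_J^2\lesssim n^{-\rho}.
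\end{equation}
Indeed, if $d>\bar d$ then $\beta=1/(4s+\kappa)$ and $\delta_J^2\asymp n^{-\rho}$. If $d\le\bar d$ then $\zeta\delta_J^2\lesssim n^{-1/2}$, because $s/(2s+\bar d)\ge\beta\kappa/2$ is equivalent to $8s(s-\kappa)+\bar d(4s-3\kappa)\ge0$.

We also need some facts about piecewise polynomials. For such a function $k$ at level $j$, let $k^\sharp$ be the step function equal to $\sup|k|$ on each cube of that level. All norms on polynomials of bounded degree are equivalent, so $\|k^\sharp\|_q\asymp\|k\|_q$. The operators $\hat\Gamma_j$ and $\Gamma_j:k\mapsto\Pi_j(fk)$ on $\cV_j$ are self-adjoint, act cube by cube, and have spectrum in $[L^{-2},L^2]$. Hence $\Pi_j$, $\Pi_j^+$ and $T_j$ all have the form of $\mathcal{K}$ in Lemma~\ref{lem:rad}. They are bounded on $L^1$ and $L^\infty$ uniformly in $j$, and so $\|\omega_i\|_\infty\lesssim1$ for $i=1,2,3$.

Let $\gamma_j=\{\Pi_j^+(\hat f_0-f)\}^\sharp$. A product of two members of $\cV_j$ has degree at most $2\ell$ on each cube. Therefore, pointwise,
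\begin{equation}\label{gram}
|(\hat\Gamma_j-\Gamma_j)k|\lesssim\gamma_jk^\sharp,\qquad
|\Pi_j(x-fT_jx)|=|(\hat\Gamma_j-\Gamma_j)T_jx|\lesssim\gamma_j(\Pi_jx)^\sharp
\end{equation}
for $k\in\cV_j$ and bounded $x$.

\begin{lemm}\label{lem:weights}
Let $e_i=1-\omega_if$. Then $E\|\gamma_J\|_2^2\lesssim\delta_J^2$ and $E\|\Pi_Je_3\|_2^2\lesssim\delta_J^2$. Moreover, $E\|\Pi_je_3\|_1\lesssim\bar\delta_j$ for $J\le j\le J'$.
\end{lemm}

\begin{proof}
Let $\omega$ be fixed with $\|\omega\|_\infty\lesssim1$, and let $\hat f$ be an $\omega$-fit to $\Pn_i$. Lemma~\ref{lem:rad} gives $E|f-\Pn_i|_{\omega,j}\lesssim\delta_j^2$. Since $\sum_j\delta_j^2/\bar\delta_j^2\le3$, the criterion \eqref{fit} has bounded expectation at $f$, and hence also at $\hat f$. By the triangle inequality, $E|\hat f-f|_{\omega,j}\lesssim\bar\delta_j^2$. Now
\[
\|\Pi_j^+\{\omega(\hat f-f)\}\|_2^2=\int\omega\{\Pi_j^+(\omega\hat f)-\Pi_j^+(\omega f)\}(\hat f-f)\le2|\hat f-f|_{\omega,j},
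\]
so
\begin{equation}\label{fitbound}
E\|\Pi_j^+\{\omega(\hat f-f)\}\|_2^2\lesssim\bar\delta_j^2,\qquad J\le j\le J'.
\end{equation}
The same bound holds for $\Pi_j$. Taking $\omega=1$ gives $E\|\gamma_j\|_2^2\lesssim\delta_j^2$ for $j=J$ and $j=J'$.

For $i=1,2$, put $\hat e_i=1-\omega_i\hat f_i$. These functions are bounded. Applying \eqref{fitbound} conditionally on the earlier subsamples gives $E\|\Pi_j(e_i-\hat e_i)\|_2^2\lesssim\bar\delta_j^2$. By \eqref{weights},
\begin{equation}\label{recur}
e_2=(e_1-\hat e_1)+(\hat e_1-fT_{J'}\hat e_1),\qquad
e_3=(e_2-\hat e_2)+(\hat e_2-fT_J\hat e_2).
\end{equation}
The second identity, \eqref{gram} and the boundedness of $\hat e_2$ give $E\|\Pi_Je_3\|_2^2\lesssim\delta_J^2$.

Next, \eqref{gram} with $x=1$ gives $E\|\Pi_{J'}e_1\|_2^2\lesssim\delta_{J'}^2$, and so $E\|\Pi_{J'}\hat e_1\|_2^2\lesssim\delta_{J'}^2$. Use the first identity in \eqref{recur}, together with $\Pi_j=\Pi_j\Pi_{J'}$, \eqref{gram} and the Cauchy--Schwarz inequality. We obtain
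\[
E\|\Pi_je_2\|_1\lesssim\bar\delta_j+E\bigl(\|\gamma_{J'}\|_2\|\Pi_{J'}\hat e_1\|_2\bigr)
\lesssim\bar\delta_j+\delta_{J'}^2\lesssim\bar\delta_j,
\]
where the last step is \eqref{arith}. In particular $E\|\Pi_J\hat e_2\|_1\lesssim\delta_J$. Finally, $\|e_3-e_2\|_1=\|fT_J\hat e_2\|_1\lesssim\|\Pi_J\hat e_2\|_1$, which proves the last claim.
\end{proof}

\begin{lemm}\label{lem:int}
In the setting of \eqref{Psi}, suppose that $E(Y^2|U)\le L^2$ and that $\|m-F\|_\infty\le\xi$ for a function $F$ with $\|F\|_{C^s}\lesssim1$. Then
\[
E\Bigl|\hat\Psi-\int_QF\Bigr|\lesssim(n\vee1)^{-\rho}+\xi .
\]
\end{lemm}

\begin{proof}
We may assume $n\ge7$, and it suffices to compare $\hat\Psi$ with $\int m$. Taylor's theorem gives $\|F-\Pi_jF\|_\infty\lesssim2^{-js}$, so $\|m-\Pi_jm\|_\infty\lesssim2^{-js}+\xi$.

Let $D=m-\tilde m$, which is bounded. We first show that
\begin{equation}\label{pilot}
E(\Pi_JD)^\sharp(u)\lesssim\zeta+\xi\qquad\text{for every }u\in Q.
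\end{equation}
This is trivial if $d>\bar d$. Otherwise, consider a cube $\Lambda$ of level $J_0$. The two empirical moments that define $\tilde m$ have variance $O(2^{J_0d}/n)$. Their means are a matrix $H$ with spectrum in $[L^{-2},L^2]$ and a vector $H\vartheta+O(2^{-J_0s}+\xi)$. Here $\vartheta$ is the coefficient vector of $\Pi_{J_0}m$, and $\|\vartheta\|\le L$. The two truncations are Euclidean projections onto convex sets containing $H$ and $\vartheta$, so they do not increase the errors. Thus $E\sup_\Lambda|D|\lesssim2^{-J_0s}+(2^{J_0d}/n)^{1/2}+\xi\lesssim\zeta+\xi$, which gives \eqref{pilot}.

Condition on the first four subsamples. The means of $\hat a$ and $\hat b$ are $a=T_J(fD)$ and $b=\Pi_Je_3$. The sum of the first two terms of \eqref{Psi} has mean $\int m-\langle D,e_3\rangle$ and variance $O(1/n)$. Since $\tilde m\in\cV_J$, we have $\langle D,e_3\rangle=\langle\Pi_JD,b\rangle+\langle m-\Pi_Jm,e_3\rangle$. Hence
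\[
E\Bigl|\hat\Psi-\int m\Bigr|\lesssim n^{-1/2}+E|\Delta_1|+E|\Delta_2|+E|\Delta_3|,
\]
where
\[
\Delta_1=\langle m-\Pi_Jm,e_3\rangle,\qquad
\Delta_2=\langle\Pi_JD-a,b\rangle,\qquad
\Delta_3=\langle\tilde a,\hat b-b\rangle+\langle\tilde a-a,b\rangle .
\]

First consider $\Delta_1$. Replacing $m$ by $F$ costs $O(\xi)$, and
\[
\langle F-\Pi_JF,e_3\rangle=\sum_{j=J+1}^{J'}\langle\Pi_jF-\Pi_{j-1}F,\Pi_je_3\rangle+\langle F-\Pi_{J'}F,e_3\rangle .
\]
By Lemma~\ref{lem:weights}, \eqref{arith} and $s>\kappa/4$,
\[
E|\Delta_1|\lesssim\xi+\sum_{j>J}(j-J+1)2^{-js}\delta_j+2^{-J's}\lesssim\xi+n^{-\rho}.
\]

Next consider $\Delta_2$. We have
\[
\Pi_JD-a=\hat\Gamma_J^{-1}\bigl[(\hat\Gamma_J-\Gamma_J)\Pi_JD-\Pi_J\{f(m-\Pi_Jm)\}\bigr].
\]
By \eqref{gram}, $|\Pi_JD-a|\lesssim\gamma_J(\Pi_JD)^\sharp+2^{-Js}+\xi$. The function $D$ depends only on the fourth subsample, so it is independent of $(\gamma_J,b)$. By \eqref{pilot}, Lemma~\ref{lem:weights}, \eqref{arith} and \eqref{arith2},
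\[
E|\Delta_2|\lesssim(\zeta+\xi)\delta_J^2+(2^{-Js}+\xi)\delta_J\lesssim n^{-\rho}+\xi .
\]

Finally consider $\Delta_3$, again conditionally on the first four subsamples. For fixed $k\in\cV_J$, both $\langle\hat a,k\rangle$ and $\langle\hat b,k\rangle$ have variance $O(\|k\|_2^2/n)$. Since $\tilde a$ and $\hat b$ are independent, $E|\langle\tilde a,\hat b-b\rangle|\lesssim n^{-1/2}E\|\tilde a\|_2$.

If $d\le\bar d$, then $\tilde a=\hat a$, $E\|\hat a\|_2^2\lesssim1+2^{Jd}/n$ and $E|\langle\hat a-a,b\rangle|\lesssim n^{-1/2}$. Thus $E|\Delta_3|\lesssim n^{-1/2}+2^{Jd/2}/n\lesssim n^{-\rho}$.

If $d>\bar d$, then $\|\tilde a\|_2\le L^5$. Also $D=m$ and $\|a\|_2\le L^5$, so $a$ is feasible in the definition of $\tilde a$. Because $f\in\cF$,
\[
|\langle\tilde a-a,b\rangle|\le|\tilde a-a|_*\le2|\hat a-a|_*
=2\sup_{f'\in\cF}\bigl|(\Pn_6-E)\{Y\,T_J(1-\omega_3f')\}\bigr|.
\]
By Lemma~\ref{lem:rad} and \eqref{arith2}, the right side has expectation $O(n^{-1/2}+\delta_J^2)=O(n^{-\rho})$.
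\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(1)]
Step I bounds the error of the integrals, Step II shows that an update is a contraction, and Step III iterates. The argument applies unchanged under (A4). Consider an update of a fixed $\B$ that uses $n'$ observations. Write $\eta=\dist(\B,\B^*)$, $\Pm=\Pm_{\B^*}$ and $\alpha=\min(1,s-1)$. Then
\begin{equation}\label{angles}
\|\A^\top\Pm\|\le\eta,\qquad\|(\I-\Pm)\B\|\le\eta .
\end{equation}

\emph{Step} I. Every box \eqref{box} used in \eqref{grad} lies in the unit ball. Let $f_{\V}$ be the density in (A3). Given that $\V$ falls in the box, the density of $U$ is proportional to
\[
\int_{[0,1)^{p-d}}f_{\V}(v+\tau\B u+\tau^2\A z)\,dz,
\]
with a normalizing constant in $[L^{-1},L]$. Because $\B$ is block diagonal, the factor $\psi_S$ depends on $u$ only through $u_S$. Taking $(h,z)$ as the latent variable shows that this density belongs to $\cF$. Under (A4), the factors have $C^{s_0}$ norm at most $L'$ in $u_S$, since $\tau\le1$.

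Let $F(u)=m_*(v+\tau\B u)$ and $\Psi(v)=\int_QF$. Then $\|F\|_{C^s}\lesssim1$. Since $\nabla m_*\in\spn(\B^*)$, \eqref{angles} shows that, in the box, $E(Y|U)$ differs from $F(U)$ by at most $C\tau^2\eta$. The number $N'$ of observations in the box is binomial with success probability at least $\tau^{2p}/L$. By Jensen's inequality, $E(N'\vee1)^{-\rho}\le\{2E(N'+1)^{-1}\}^\rho\le C_\tau n'^{-\rho}$. Apply Lemma~\ref{lem:int} given $N'$ to get
\[
E|\hat\Psi(v)-\Psi(v)|\le C_\tau n'^{-\rho}+C\tau^2\eta .
\]
Define $\bar\nabla_i$ by \eqref{grad} with $\Psi$ in place of $\hat\Psi$, and let $\mathcal{E}=\max_i\|\hat\nabla_i-\bar\nabla_i\|$. Then
\begin{equation}\label{noise}
E\mathcal{E}\le C_\tau n'^{-\rho}+C\tau\eta .
\end{equation}

\emph{Step} II. The difference quotient $\{\Psi(v_i+\tau o_k)-\Psi(v_i)\}/\tau$ is an average of $o_k^\top\nabla m_*$ over points within distance $C\tau$ of $v_i$. Thus
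\[
\bar\nabla_i=\nabla m_*(v_i)+\sum_{k=1}^po_ko_k^\top r_{ik},\qquad r_{ik}\in\spn(\B^*),\quad\|r_{ik}\|\le C\tau^\alpha .
\]
Each $o_k$ is a column of $\B$ or of $\A$, so \eqref{angles} gives $\|(\I-\Pm)o_ko_k^\top\Pm\|\le\eta$. Let $\M_l$ be defined like $\hat\M_l$ from the true gradients. It follows that
\begin{equation}\label{Mbounds}
\|\hat\M_l-\M_l\|\le C_1(\tau^\alpha+\mathcal{E}),\qquad
\|(\I-\Pm_{\B_l^*})\hat\M_l\|\le C_1(\tau^\alpha\eta+\mathcal{E}).
\end{equation}

Since $\nabla G$ is uniformly H\"older continuous, the integral in (A2) is approximated uniformly by Riemann sums, whose weights are at most one. So a net depending only on the model constants ensures that the $d_l$th singular value of $\M_l$ is at least $c_0=(2L)^{-1/2}$. Take $\tau$ with $C_1\tau^\alpha\le c_0/4$, and let $\eta'$ be the loss after the update.

If $C_1\mathcal{E}\le c_0/4$, the $d_l$th singular value of $\hat\M_l$ is at least $c_0/2$. The updated block is then $\hat\M_l\mathbf{W}_l$ for a matrix with $\|\mathbf{W}_l\|\le2/c_0$. The second bound in \eqref{Mbounds} gives $\eta'\le C(\tau^\alpha\eta+\mathcal{E})$. If $C_1\mathcal{E}>c_0/4$, the same inequality holds because $\eta'\le1$. By \eqref{noise}, for a sufficiently small fixed $\tau$,
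\[
E\eta'\le\eta/4+C_\tau n'^{-\rho}.
\]

\emph{Step} III. The updates use independent subsamples, and the initial loss is at most one. Hence
\[
E\dist(\hat\B,\B^*)\le4^{-R}+C_\tau\sum_{k=1}^R4^{k-R}(2^{k-R-2}n)^{-\rho}\le C_\tau' n^{-\rho},
\]
because $4^{-R}\le4/n$ and $\rho\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
We construct two priors on $\cP$, each with a fixed $\B^*$, and compare the resulting laws of the sample. Step I gives the construction, Step II matches the laws of one observation, Step III compares the samples, and Step IV chooses the parameters. The symbols introduced here are local to this proof.

\emph{Step} I. Relabel the groups so that $d_1<p_1$. For $v\in[-1,1]^p$, let $u\in[-1,1]^d$ collect the first $d_l$ coordinates of each group, and let $z$ be coordinate $d_1+1$ of the first group. In this proof $u_1,\ldots,u_d$ are the scalar coordinates of $u$, and $\mathbf{e}=(1,0,\ldots,0)^\top\in\R^d$. The response takes the values $\pm1$. Densities are taken with respect to uniform probability measures. Let $G_0$ be smooth and compactly supported, with
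\[
G_0(u)=c_1(u_1+u_2^2+\cdots+u_d^2)\quad\text{on }[-2,2]^d,\qquad c_1=1/(16d).
\]
It satisfies (A2) for large $L$, because $1,u_2,\ldots,u_d$ are linearly independent.

If $d<4s-\kappa$, take $\V$ uniform and compare the regression functions $G_0(u)$ and $G_0(u-\theta z\mathbf{e})$, with $\theta=cn^{-1/2}$. The chi-square divergence for one observation is $O(\theta^2)$. So the laws of the two samples have total variation distance at most $1/2$ for small $c$, and the last paragraph of the proof applies. From now on $d\ge4s-\kappa$, so that $d\ge\bar d$.

Let $N$ be a multiple of $5$. Divide $[-1,1]^d$ into cubes of side $2/N$, indexed by $a\in\{1,\ldots,N\}^d$. Let $u^a$ be the centre of cube $a$, and $a(u)$ the index of the cube containing $u$. Call $a\bmod5$ the \emph{colour} of $a$. Each of the $5^d$ colour classes is a product set with $M=(N/5)^d$ elements.

Partition the $d$ coordinates into blocks $\mathcal{B}_1,\ldots,\mathcal{B}_q$. The first two consist of the index coordinates of the two disjoint members of $\cC$ in the hypothesis, and have size $\kappa$. Each remaining block consists of the index coordinates of one remaining group. A \emph{sign field} on a colour class is a random function
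\begin{equation}\label{field}
t(a)=\prod_{i=1}^qt^{(i)}(a_{\mathcal{B}_i}),
\end{equation}
where all the values of the $t^{(i)}$ are independent uniform signs. We put $t=0$ on the other colours. On its colour class, the values of $t$ are pairwise independent uniform signs.

Take $r$ independent sign fields for each colour, and call them $t_1,\ldots,t_{5^dr}$. Put
\[
Z_a=r^{-1/2}\sum_kt_k(a),\qquad f(v)=1+c_2r^{-1/2}zZ_{a(u)},\qquad c_2=5^{-d}/2 .
\]
Then $f$ is a probability density with values in $[1/2,3/2]$. It is the average over $k$ of the functions $1+(z/2)t_k(a(u))$. Each of these has the form $1+\prod_{i=0}^qx_i$, where $|x_i|\le1$ and $x_i$ depends only on the groups in one member of $\cC$. If $(\epsilon_0,\ldots,\epsilon_q)$ is uniform on the sign vectors with product one, then
\[
1+\prod_{i=0}^qx_i=E_\epsilon\prod_{i=0}^q(1+\epsilon_ix_i).
\]
The factors on the right lie in $[0,2]$. Hence every realization of $f$ satisfies (A3).

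Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $[-2,2]^d$ and vanishes outside $(-3,3)^d$. For a small constant $c\le1$, let $b=cN^{-s}$ and
\[
G_1(w)=G_0(w)+b\sum_a\sin(Z_a)\,\chi\{N(w-u^a)\}.
\]
Both priors use the random design $f$. Their regression functions are
\[
m_0(v)=G_0(u)\qquad\text{and}\qquad m_1(v)=G_1(u-\theta z\mathbf{e}),
\]
where
\[
\theta=\frac{c_2\gamma b}{c_1\sqrt r},\qquad
\gamma=E(Z_a\sin Z_a)=\sqrt r\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\in[2/5,1].
\]
We shall let $N\to\infty$. Since $s>1$, both $bN$ and $\theta N$ tend to zero, and we may assume $\theta N\le1$ and $|m_0|,|m_1|\le1/2$. The bumps have bounded overlap, so $\|G_1\|_{C^s}$ is bounded in terms of $d$ and $s$. Also $\|\nabla G_1-\nabla G_0\|_\infty\lesssim bN\to0$. After the first index is normalized to $(u_1-\theta z)/\sqrt{1+\theta^2}$, (A1) and (A2) therefore hold for every realization when $N$ is large.

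\emph{Step} II. The two joint densities of $(\V,Y)$ are $f(1+ym_0)$ and $f(1+ym_0)+y\Phi$, where
\[
\Phi(v)=f(v)\Bigl[-c_1\theta z+b\sum_a\sin(Z_a)\,\chi\{N(u-\theta z\mathbf{e}-u^a)\}\Bigr].
\]
Since $\theta N\le1$, the bump with $a=a(u)$ equals one here, and the bumps with $\|a-a(u)\|_\infty>2$ vanish. In particular $|\Phi|\lesssim b$. The $Z_a$ are symmetric and pairwise independent. Thus, for every $v$,
\[
E\Phi(v)=-c_1\theta z+c_2r^{-1/2}b\gamma z=0 .
\]
For $0\le k\le5^dr$, define
\[
\pi_k=f(1+ym_0)+y\,E(\Phi\,|\,t_1,\ldots,t_k),\qquad \mathbb{Q}_k=E\,\pi_k^{\otimes n}.
\]
Each $\pi_k$ is a probability density, and $\pi_k\ge1/4$ for large $N$. The laws of the sample under the two priors are $\mathbb{Q}_0$ and $\mathbb{Q}_{5^dr}$. The intermediate densities need not belong to the model.

\emph{Step} III. We compare $\mathbb{Q}_{k-1}$ with $\mathbb{Q}_k$. Condition on all the fields except $t=t_k$. For each $u$, at most one cube of the colour of $t$ satisfies $\|a-a(u)\|_\infty\le2$; call it $a_k(u)$. The densities $\pi_{k-1}$ and $\pi_k$ at $(v,y)$ depend on $t$ only through the single sign $t(a_k(u))$. They have the same average $\bar\pi\ge1/4$ over $t$. Hence
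\[
\pi_{k-1}=\bar\pi+\varphi_0\,t(a_k(u)),\qquad\pi_k=\bar\pi+\varphi_1\,t(a_k(u)),
\]
where $\varphi_0$ and $\varphi_1$ are functions of $(v,y)$ that do not depend on $t$ and vanish where $a_k(u)$ does not exist. Changing the sign changes $f$ by $O(1/r)$ and one $Z_a$ by $2/\sqrt r$. Provided that $b\sqrt r\le1$, we get
\begin{equation}\label{phis}
|\varphi_1-\varphi_0|\lesssim b/\sqrt r,\qquad|\varphi_0|+|\varphi_1|\lesssim1/r .
\end{equation}

Expand $E_t\pi_k^{\otimes n}/\bar\pi^{\otimes n}$ and $E_t\pi_{k-1}^{\otimes n}/\bar\pi^{\otimes n}$ as sums over subsets of the $n$ observations. For each $t$, the perturbations $\pi_k-\bar\pi$ and $\pi_{k-1}-\bar\pi$ integrate to zero. So terms belonging to different subsets are orthogonal in $L^2(\bar\pi^{\otimes n})$. In the difference of the two expansions, the empty set cancels, and singletons vanish because $Et(a)=0$. A subset of size $j\ge2$, with observations $(v^i,y^i)$ and index coordinates $u(v^i)$, contributes the squared norm
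\[
\int\frac{\{\prod_i\varphi_1(v^i,y^i)-\prod_i\varphi_0(v^i,y^i)\}^2}{\prod_i\bar\pi(v^i,y^i)}
\Bigl\{E_t\prod_{i=1}^jt\bigl(a_k(u(v^i))\bigr)\Bigr\}^2 .
\]
By \eqref{phis}, the fraction is at most $j^2b^2r(C_*/r^2)^j$, for a constant $C_*$ depending only on $d$. Each event $\{a_k(u)=a\}$ has uniform probability at most $1/M$. Let $t'$ be an independent copy of $t$, and let $\varrho=M^{-1}\sum_at(a)t'(a)$. Then
\[
M^{-j}\sum_{a_1,\ldots,a_j}\Bigl\{E_t\prod_{i=1}^jt(a_i)\Bigr\}^2=E\varrho^j .
\]
The squared $L^2(\bar\pi^{\otimes n})$ distance between the two likelihood ratios is therefore at most
\[
b^2r\sum_{j\ge2}\frac{j^2}{j!}\Bigl(\frac{C_*n}{r^2}\Bigr)^jE|\varrho|^j
\le2b^2r\Bigl(\frac{C_*n}{r^2}\Bigr)^2\,\Omega,\qquad
\Omega=E\bigl\{\varrho^2\exp(C_*n|\varrho|/r^2)\bigr\}.
\]
This distance bounds the conditional total variation distance. Averaging over the other fields and summing over $k$ gives
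\begin{equation}\label{TV}
\operatorname{TV}(\mathbb{Q}_0,\mathbb{Q}_{5^dr})\lesssim r\cdot b\sqrt r\cdot\frac{n}{r^2}\,\Omega^{1/2}\asymp n\theta\,\Omega^{1/2}.
\end{equation}

\emph{Step} IV. Choose
\[
N=5\lceil n^\beta\rceil,\qquad M_1=(N/5)^\kappa,\qquad r=\bigl\lceil(2C_*n/M_1)^{1/2}\bigr\rceil .
\]
Since $\beta\kappa<1$, we have $r\asymp(n/N^\kappa)^{1/2}$, and $\theta\asymp cn^{-\rho}$ by \eqref{arith}. Since $\beta\ge1/(4s+\kappa)$, we have $b\sqrt r\lesssim c$. So $b\sqrt r\le1$ for small $c$, as required in Step III.

By \eqref{field}, $\varrho=\prod_{i=1}^q\varrho_i$, where the $\varrho_i$ are independent and $\varrho_i$ is an average of $(N/5)^{|\mathcal{B}_i|}$ independent signs. Moreover,
\[
C_*n|\varrho|/r^2\le M_1|\varrho_1\varrho_2|/2\le M_1(\varrho_1^2+\varrho_2^2)/4 .
\]
The even moments of a normalized sum of signs are at most those of a standard normal variable. Hence $E\{M_1\varrho_i^2\exp(M_1\varrho_i^2/4)\}\le2^{3/2}$ for $i=1,2$, and $\Omega\le8/M$. By \eqref{TV}, \eqref{arith} and $d\ge\bar d$,
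\[
\operatorname{TV}(\mathbb{Q}_0,\mathbb{Q}_{5^dr})\lesssim cn^{1-\rho}N^{-\bar d/2}\lesssim c .
\]
This is at most $1/2$ for small $c$.

In both cases we have two priors on $\cP$ whose sample laws are within total variation distance $1/2$. Their subspaces are nonrandom and lie at distance $\theta/\sqrt{1+\theta^2}\asymp cn^{-\rho}$. Every test between the priors errs with probability at least $1/4$ under one of them. Applying this to the test that chooses the subspace nearer to $\check\B$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sel}]
Let $\eta=\dist(\hat\B,\B^*)$. For a matrix with orthonormal columns, the norm of a row equals the norm of the corresponding column of its projection matrix. So the row norms of $\hat\B$ and $\B^*$ differ by at most $\eta$. On the event $\{\eta<\lambda_n\}$, exactly the right rows are retained. By Markov's inequality, this event has probability at least $1-Cn^{-\rho}/\lambda_n$.

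Aligning principal vectors in each group gives a block diagonal orthogonal $\mathbf{O}$ with $\|\hat\B-\B^*\mathbf{O}\|\le\sqrt2\,\eta$. On the same event, thresholding applies a coordinate projection that fixes $\B^*\mathbf{O}$, so it does not increase this norm. This proves (1).

For (2), use the two priors of the preceding proof. The row of $z$ is zero under the first and has norm $\theta/\sqrt{1+\theta^2}$ under the second. All other nonzero rows have norm at least $1/2$. A selector therefore defines a test between the priors, which errs with probability at least $1/4$ under one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Under (A4), Lemma~\ref{lem:rad} holds with $\delta_j=n^{-1/4}$. Lemmas~\ref{lem:weights} and~\ref{lem:int} were proved in this case with $\kappa$ read as $0$, so that $\rho=1/2$. The proofs of Theorem~\ref{th:main}(1) and Theorem~\ref{th:sel}(1) then apply as written.
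\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:both}]
In the proof of Theorem~\ref{th:main}(2), the product form \eqref{field} was needed only to verify (A3) and to bound $\Omega$. The derivation of \eqref{TV} applies equally to fields whose values are independent signs. Use such fields, with $r=1$ and $N=5\lceil n^{2/d}\rceil$. Then $n\le\sqrt M$, and $\sqrt M\varrho$ is a normalized sum of signs, so $\Omega\lesssim1/M$. By \eqref{TV}, the total variation distance is $O(\theta)$, while $\theta\asymp n^{-2s/d}$. This proves (1).

For (2), use the same construction with $u$ and $z$ equal to the first $d+1$ coordinates of the first group. The design density then varies only with $v_1$ on $[-1,1]^p$. So the groups are independent and (A3) holds.
\end{proof}

\end{document}
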